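# SUPPORT CONSTRAINED DECONVOLUTION ON $SO(N)$ WITHOUT INVERTIBILITY

Claude

*Autonomous unpublished manuscript*

Fourier deconvolution on $SO(N)$ requires every Fourier matrix of the error to be invertible. This paper shows that support conditions can replace that requirement. Put $a_3=\pi$ and $a_N=\pi/2$ for $N\ge4$. If the true rotations lie within an angle $a<a_N$ of a known orientation, their distribution is identified under every known error distribution carried by a small ball, whose radius depends only on $N$ and $a$. The threshold $a_N$ is exact. In this setting each Fourier coefficient can be estimated at a polynomial rate, even if the error annihilates it, and the minimax rates for the least favorable errors are determined. The method also shows that a nonzero measure on $SO(N)$ with small support has Fourier matrices of nearly full average rank, and that Titchmarsh's theorem on the absence of zero divisors holds near the identity of every Lie group.

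*AMS subject classifications.* Primary 62G05, 43A77; secondary 22E30, 62H11.

*Key words and phrases.* Identifiability, minimax rate, orientation statistics, plurisubharmonic function, Titchmarsh convolution theorem.

## 1. Introduction.

On the real line, the location mixture

$$\int f(y-x)\,dP(x) \tag{1.1}$$

determines $P$ whenever the known error density $f$ has bounded support. The characteristic function of $f$ may vanish, but it is analytic, so its zeros are isolated and conceal nothing. Consistent estimators are given in Devroye (1989) and, for compactly supported $P$, in Meister (2007).

For orientation data, such as the vector cardiograms of Downs (1972), the counterpart of (1.1) is $Y=X\varepsilon$, where $X$ and $\varepsilon$ are independent random elements of $SO(N)$. Kim (1998) estimates the density of $X$ by inverting the Fourier matrices of $\varepsilon$, and asks which error distributions permit deconvolution. The spectrum is now discrete, and a single singular matrix destroys identifiability. Bounded errors offer no protection. On $SO(3)$, a rotation about a fixed axis through an angle uniform on $[-\pi/p,\pi/p]$, with $p$ an integer, has singular Fourier matrices in all degrees $j\ge p$.

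Orientations, however, usually cluster around a preferred one, and one may hope that this restores the Euclidean situation. The question is whether two nonzero measures with restricted supports can have zero convolution. On the line they cannot, by the theorem of Titchmarsh (1926). On $SO(N)$ the transforms are matrices of unbounded size, and a product of nonzero matrices can vanish, so the Euclidean argument does not apply.

We prove that if $X$ lies within an angle $a<a_N$ of a known orientation, then all sufficiently concentrated errors can be deconvolved. No smoothness, symmetry or spectral condition is imposed on them. The statement is false at $a=a_N$. We also prove that an error of unrestricted support can be deconvolved when its Fourier matrices have positive average rank, provided $X$ is sufficiently concentrated.

Section 2 fixes notation and Section 3 states the results. Section 4 treats $SO(3)$, the random walk errors of Rosenthal (1994) and empirical Bayes estimation. Earlier work and the limits of the results are discussed in Section 5. The proofs are in Section 6, and two facts about subharmonic functions are placed in the Appendix.

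## 2. Preparation.

Let $N\ge3$, $k=\lfloor N/2\rfloor$ and $D=N(N-1)/2$. The irreducible unitary representations $U_j$ of $SO(N)$ are indexed by signatures $j=(j_1,\dots,j_k)$. Write $d_j$ for the dimension, $\chi_j$ for the character and $\lambda_j$ for the Laplace eigenvalue, and let $J_m$ be the set of signatures with $j_1\le m$. We write $a_n\ll b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when the bound holds both ways. Then

$$\sum_{j\in J_m}d_j^2\asymp m^D,\qquad \lambda_j>m^2\quad\text{for } j\notin J_m; \tag{2.1}$$

see Kim (1998). The representation $U_j$ occurs in the tensor power $x^{\otimes l}$ with $l=|j_1|+\dots+|j_k|$, and every constituent of $x^{\otimes l}$ has its signature in $J_l$.

Measures are complex and compactly supported, and $\|\mu\|$ is the total variation. The convolution $\nu*\mu$ is the image of $\nu\otimes\mu$ under $(x,y)\mapsto xy$. The Fourier matrices satisfy

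$$\hat\mu(j)=\int U_j(x^{-1})\,d\mu(x),\qquad \widehat{\nu*\mu}(j)=\hat\mu(j)\hat\nu(j). \tag{2.2}$$

Their *average rank* is

$$\tau_m(\mu)=\sum_{j\in J_m}d_j\operatorname{rank}\hat\mu(j)\Big/\sum_{j\in J_m}d_j^2 .$$

### 2.1. *Angles and distances.*

The *angle* of $x\in SO(N)$ is the largest angle between $v$ and $xv$ over unit vectors $v$. It is subadditive under multiplication. The rotations of angle at most $a$ form the ball

$$K_a=\{x\in SO(N): v^txv\ge\cos a\text{ for all unit vectors }v\},$$

and $\mathcal P_a$ denotes the set of probability measures on $K_a$. The Hilbert–Schmidt norm of a matrix is $|\cdot|$, so that $|x|=\sqrt N$ and $|x-I|\le\sqrt N a$ on $K_a$. The Wasserstein distance of order one for this norm is $\mathcal W$.

### 2.2. *The matrix Laplace transform.*

Let $\mathbb M\cong\mathbf C^q$, $q=N^2$, be the space of complex $N\times N$ matrices, with Lebesgue measure $\operatorname{vol}$. For a measure $\mu$ on the real matrices, put

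$$L_\mu(W)=\int e^{\operatorname{tr}Wx}\,d\mu(x),\qquad [\mu]_R=\max\{|L_\mu(i\eta)|:\eta\text{ real},\ |\eta|\le R\}.$$

The kernel is that of the matrix Fisher distribution, with a complex parameter. The quantity $[\mu]_R$ is nondecreasing in $R$. It equals 1 for a probability measure and is eventually positive for any $\mu\ne0$. For entire $F$ on $\mathbb M$, define $T_\mu F(W)=\int F(yW)\,d\mu(y)$. Since $\operatorname{tr}Wxy=\operatorname{tr}yWx$,

$$L_{\nu*\mu}=T_\mu L_\nu . \tag{2.3}$$

## 3. The deconvolution problem and main results.

Let $X$ have an unknown law $P$ and let $\varepsilon$ have a known law $Q$, so that $Y=X\varepsilon$ has law $P*Q$. Balls are centered at $I$; any other known centers are removed by translation.

### 3.1. *Identifiability.*

Recall that $a_3=\pi$ and $a_N=\pi/2$ for $N\ge4$.

**THEOREM 3.1.** (i) *Let $0<a<a_N$. There are $b,\beta,C>0$, depending only on $N$ and $a$, such that for all $Q\in\mathcal P_b$, all $P,P'\in\mathcal P_a$ and all $m\ge1$,*

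$$\max_{j\in J_m}\|\hat P(j)-\hat P'(j)\|_{\rm op}\le e^{Cm}\,\mathcal W(P*Q,P'*Q)^\beta . \tag{3.1}$$

*In particular, $P*Q$ determines $P$ within $\mathcal P_a$. Inequality (3.1) also holds for $Q\in\mathcal P_a$ and $P,P'\in\mathcal P_b$.*

(ii) *For every $b>0$ there are a law $Q\in\mathcal P_b$ with a smooth density and distinct $P,P'\in\mathcal P_{a_N}$ such that $P*Q=P'*Q$.*

The constants in (3.1) do not depend on $Q$, and the inequality covers signatures at which $\hat Q(j)=0$.

### 3.2. *Rates of convergence.*

Let $\mathbb P_n$ be the empirical law of a random sample $Y_1,\dots,Y_n$. Let $P^n$ be a measurably chosen minimizer of

$$P'\mapsto\mathcal W(P'*Q,\mathbb P_n) \tag{3.2}$$

over the compact set $\mathcal P_a$. The corresponding density estimator is

$$f^n(x)=\sum_{j\in J_m}d_j\operatorname{tr}\{U_j(x)\hat P^n(j)\}.$$

For $s>0$, let $\mathcal F(a,s,L)$ consist of the probability densities supported in $K_a$ with $\sum_j(1+\lambda_j)^sd_j|\hat f(j)|^2\le L$.

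**THEOREM 3.2.** *Let $a$ and $b$ be as in Theorem 3.1(i). There are $c,\beta'>0$ such that, with $m=\lceil c\log n\rceil$,*

$$E\max_{j\in J_m}\|\hat P^n(j)-\hat P(j)\|^2_{\rm op}\ll n^{-\beta'},\qquad E\,\mathcal W(P^n,P)\ll\frac1{\log n},$$

*uniformly in $Q\in\mathcal P_b$ and $P\in\mathcal P_a$. If $P$ has a density $f\in\mathcal F(a,s,L)$, then, uniformly in $Q$ and $f$,*

$$E\|f^n-f\|_2^2\ll(\log n)^{-2s}.$$

The two logarithmic rates cannot be improved over this class of errors.

**THEOREM 3.3.** *Let $a,b,s>0$ and let $L$ be sufficiently large. There are $c>0$ and laws $Q_n\in\mathcal P_b$ such that, for large $n$, all estimators based on $n$ observations with error law $Q_n$ satisfy*

$$\sup_{P\in\mathcal P_a}E\,\mathcal W(\tilde P,P)\ge\frac c{\log n},\qquad \sup_{f\in\mathcal F(a,s,L)}E\|\tilde f-f\|_2^2\ge c(\log n)^{-2s}.$$

### 3.3. *Rank and zero divisors.*

The next result says that small support forces invertibility on most of the spectrum.

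**THEOREM 3.4.** *For every $\delta>0$ there is $r=r(N,\delta)>0$ such that every nonzero measure $\mu$ on $K_r$ has $\tau_m(\mu)\ge1-\delta$ for all large $m$.*

Applied to $P-P'$, this removes the support condition on the error.

**COROLLARY 3.5.** *Let $Q$ be any probability measure on $SO(N)$ with $\limsup_m\tau_m(Q)>\delta>0$, and let $r=r(N,\delta)$. Then $P*Q$ determines $P$ within $\mathcal P_r$. For $P\in\mathcal P_r$, the minimizer of (3.2) over $\mathcal P_r$ satisfies $\mathcal W(P^n,P)\to0$ almost surely.*

When both supports are small, the group need not be compact.

**THEOREM 3.6.** *Every Lie group has an open neighborhood $U$ of the identity such that $\nu*\mu\neq0$ for all nonzero Schwartz distributions $\nu,\mu$ with compact support in $U$.*

## 4. Applications and examples.

### 4.1. *Missing frequencies on $SO(3)$.*

Let $\varepsilon$ be a rotation through the angle $\theta=2\pi/p$, with $p\ge3$ odd, about a uniformly distributed axis. Then

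$$\hat Q(j)=\frac{\sin\{(2j+1)\theta/2\}}{(2j+1)\sin(\theta/2)}\,I,$$

which vanishes whenever $p$ divides $2j+1$. In these degrees the Fourier matrices of $Y$ are zero whatever $P$ is. Suppose that the angle of $X$ is at most $a<\pi$. For all large $p$, Theorem 3.2 recovers each missing coefficient of $P$ at a polynomial rate. The same is true of the fixed axis error in Section 1.

### 4.2. *Random walk errors.*

Let $Q$ be the $p$-fold convolution of the uniform law on the conjugacy class of $x_0$, so that $\hat Q(j)=\{\overline{\chi_j(x_0)}/d_j\}^pI$. Following Rosenthal (1994), Kim (1998) takes $x_0=\operatorname{diag}(-1,-1,1,\dots,1)$ and obtains invertibility for $N=5$. This does not hold in all dimensions. For $N=4$ the trace of $x_0$ is zero, and for $N=9$ its trace on the third exterior power is $35-42+7=0$.

Nevertheless, Corollary 3.5 applies for every $N$, $x_0$ and $p$. By Weyl's character formula, with l'Hôpital's rule if $x_0$ is singular, $j\mapsto\chi_j(x_0)$ is the restriction of an exponential polynomial on $\mathbf Z^k$, equal to 1 at $j=0$. In each variable it satisfies a linear recurrence with constant coefficients, of some order $h$, which can be solved in both directions. Hence it cannot vanish on a lattice cube with $h$ points to a side. The set $J_m$ contains $\asymp m^k$ disjoint such cubes on which $d_j^2\asymp m^{D-k}$. Therefore $\liminf_m\tau_m(Q)>0$.

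### 4.3. *Empirical Bayes estimation.*

Let $a,b$ be as in Theorem 3.1(i). Suppose that a parameter $x$ has an unknown prior $P\in\mathcal P_a$ and that the sampling density is $f_\varepsilon(x^{-1}y)$, with $f_\varepsilon$ Lipschitz and supported in $K_b$. For the loss $N-\operatorname{tr}z^tx$, the Bayes rule maximizes $\operatorname{tr}z^tS_P(y)$ over $z\in SO(N)$, where

$$S_P(y)=\int x\,f_\varepsilon(x^{-1}y)\,dP(x).$$

Replace $P$ by $P^n$, computed from $n$ earlier observations. The excess Bayes risk is at most

$$2\sqrt N\,E\int|S_{P^n}(y)-S_P(y)|\,dy\ll E\,\mathcal W(P^n,P)\ll1/\log n .$$

No condition on the Fourier matrices of $f_\varepsilon$ is needed.

## 5. Discussion.

Invertibility is assumed in Kim (1998), in its extension to compact Lie groups by Kim and Richards (2001) and in the minimax theory of Koo and Kim (2008). Those papers allow $P$ to have full support, and obtain polynomial rates when the inverses grow polynomially. The present results concern errors for which the inverses need not exist. The closest statistical precedent is the Euclidean work of Meister (2007).

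Titchmarsh's theorem was extended to $\mathbf R^n$ by Lions (1953) and to locally compact abelian groups by Weiss (1968). Garncarek (2013) excluded zero divisors among compactly supported measures on simply connected supersolvable Lie groups, and Qin (2026) did so for twisted convolution of distributions. These global results do not reach groups with a compact simple factor. I know of no earlier local theorem for general distributions on such groups. For finitely supported measures, convexity gives a short argument of the kind in Bowditch (2000). Theorem 3.4 is a noncommutative analogue of the classical bound on the density of vanishing Fourier coefficients of a measure on an arc [Levinson (1940)]. The uncertainty principle of Alagic and Russell (2008) bounds $\sum_jd_j\operatorname{rank}\hat f(j)$ below by the reciprocal of the measure of the support, whereas Theorem 3.4 gives nearly the whole spectrum.

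The proofs borrow three devices. Studying an entire function near points where a weighted modulus is largest is the idea of Wiman–Valiron theory; see Hayman (1974). Counting such points by sliding paraboloids is the Alexandrov–Bakelman–Pucci method, as used by Savin (2007). The trace count in the proof of Theorem 3.4 is in the spirit of Landau (1967).

The threshold for $a$ is exact, but the values of $b$, $\beta$ and $r$ produced by the proofs are very small, and their best values remain open. The errors in Theorem 3.3 vary with $n$, and a particular error may allow much faster rates. Finally, Theorem 3.1 has no direct analogue for rotational errors acting on the sphere $S^2$. Every polar cap contains a circle of latitude, on which the construction in part (ii) can be repeated.

## 6. Proofs.

The idea is that, for most complex matrices $V$, the tilted measure $e^{R\operatorname{tr}Vy}d\mu(y)$ acts on entire functions nearly as a point mass does. If the tilts of $\nu$ and $\mu$ can be matched, their convolution cannot vanish. A match is found by comparing volumes. Throughout, $\xi$ and $\eta$ denote real matrices.

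### 6.1. *Contact points.*

**LEMMA 6.1.** *Let $F\not\equiv0$ be entire on $\mathbb M$, and suppose that $u=R^{-1}\log|F|$ is bounded above by a multiple of $1+|W|$. Let $\Gamma(\xi+i\eta)=\gamma_1|\xi|^2+\gamma_2|\eta|^2$ with $\gamma_1,\gamma_2>0$, and let $\mathcal Y$ be a closed ball in $\mathbb M$. Let $\mathcal C$ be the set of points at which $u-\Gamma(\cdot-Y)$ attains its maximum over $\mathbb M$ for some vertex $Y\in\mathcal Y$. Then $\mathcal C$ is compact, $F$ has no zeros on $\mathcal C$, and*

$$u(W+H)\le u(W)+du(W)H+\Gamma(H),\qquad W\in \mathcal C,\ H\in\mathbb M, \tag{6.1}$$

$$\operatorname{vol}\mathcal C\ge\{4\gamma_1\gamma_2/(\gamma_1+\gamma_2)^2\}^q\operatorname{vol}\mathcal Y. \tag{6.2}$$

*If $\gamma_1=\gamma_2=\gamma$, then $\nabla u$ is Lipschitz on $\mathcal C$ with constant $C_N\gamma$.*

**PROOF.** The continuous function $|F|e^{-R\Gamma(\cdot-Y)}$ tends to zero at infinity, uniformly in $Y\in\mathcal Y$, and has a positive maximum. This gives the first two assertions. Near $\mathcal C$ the function $u$ is smooth and harmonic. At a maximum, $du(W)=d\Gamma(W-Y)$, and (6.1) follows.

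Let $\Gamma''$ and $u''$ be the real Hessians. The smooth map $W\mapsto W-(\Gamma'')^{-1}\nabla u(W)$ sends $\mathcal C$ onto $\mathcal Y$. On $\mathcal C$, the matrix $\Gamma''-u''$ is nonnegative definite with trace $2q(\gamma_1+\gamma_2)$, so its determinant is at most $(\gamma_1+\gamma_2)^{2q}$. Since $\det\Gamma''=(4\gamma_1\gamma_2)^q$, the area formula gives (6.2).

For the last assertion, take $W_1,W_2\in \mathcal C$ at distance $d$, and let $p_1,p_2$ be the paraboloids which majorize $u$ in (6.1). As $u$ is subharmonic, the mean of the nonnegative function $p_i-u$ over the ball of radius $2d$ about $W_i$ is at most $4\gamma d^2$. Both balls contain the ball of radius $d$ about $W_1$, so the mean of $|p_1-p_2|$ over that ball is $O(\gamma d^2)$. The function $p_1-p_2$ is affine, hence its gradient is $O(\gamma d)$. This gradient differs from $\nabla u(W_1)-\nabla u(W_2)$ by a vector of length $2\gamma d$. $\square$

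We next express contact in terms of moments. If $h(z)=\sum h_\alpha z^\alpha$ is entire on $\mathbb M$ and $|h(z)|\le Me^{\lambda|z|^2}$, Cauchy's inequality with radii $(\alpha_i/2\lambda)^{1/2}$ gives

$$|h_\alpha|\le M\prod_{i:\,\alpha_i>0}(2e\lambda/\alpha_i)^{\alpha_i/2}. \tag{6.3}$$

Suppose that $L_\mu(RV)\neq0$ and that, for some $B\in\mathbb M$ and all $H$,

$$|L_\mu(R(V+H))|\le|L_\mu(RV)|\exp\{R\operatorname{Re}\operatorname{tr}HB+\gamma R|H|^2\}. \tag{6.4}$$

Define

$$\langle h\rangle=L_\mu(RV)^{-1}\int h(y-B)\,e^{R\operatorname{tr}Vy}\,d\mu(y).$$

The entire function $S\mapsto\langle e^{\operatorname{tr}Sz}\rangle$ equals 1 at the origin and is bounded by $e^{\gamma|S|^2/R}$. Thus the first moments vanish, and (6.3), with $\alpha_i!\le\alpha_i^{\alpha_i}$, gives

$$|\langle z^\alpha\rangle|\le\prod_{i:\,\alpha_i>0}(2e\gamma\alpha_i/R)^{\alpha_i/2}. \tag{6.5}$$

### 6.2. *Measures with small support.*

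Call a measure $\mu$ on the real matrices *$(r,R)$-admissible* if it is carried by $\{|y-I|\le r\}$, $\|\mu\|\le1$ and $[\mu]_R\ge e^{-rR}$. For a fixed $\mu\ne0$, the last condition holds for all large $R$.

**LEMMA 6.2.** *Given $M\ge1$ and $\delta,\gamma>0$, there is $r>0$ with the following property. For every $R>0$ and every $(r,R)$-admissible $\mu$, there is a compact set of pairs $(V,B)$ satisfying (6.4) and*

$$|V|\le M+1,\qquad|B-I|\le\tfrac12,\qquad|e^{-R\operatorname{tr}BV}L_\mu(RV)|\ge e^{-R}, \tag{6.6}$$

*such that the products $BV$ cover the ball $\{|Z|\le M\}$ except for a set of volume at most $\delta$. The same is true of the products $VB$.*

**PROOF.** We choose $\sigma\le\min(\gamma,1)$ small in terms of $N,M,\delta$, and then choose $r$ small. Put

$$u(V)=R^{-1}\log|e^{-R\operatorname{tr}V}L_\mu(RV)|.$$

Then $u(V)\le r|V|$, and $u(V_0)\ge-r$ for some $|V_0|\le1$. Apply Lemma 6.1 with $\Gamma=\sigma|\cdot|^2$ and $\mathcal Y=\{|Y|\le M\}$.

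On the ball of radius $M+2$ about $V_0$, the function $r(M+3)-u$ is nonnegative with mean at most $r(M+4)$. For small $r$, each ball of radius $\sigma/2$ centered in $\mathcal Y$ therefore contains a point where $u\ge-\sigma^3/4$. So the maximum of $u-\sigma|\cdot-Y|^2$ is at least $-\sigma^3/2$. Also, for small $r$, we have $r(M+t)-\sigma t^2<-\sigma^3/2$ for all $t\ge\sigma$. Every contact point $V$ with vertex $Y$ consequently satisfies

$$|V-Y|\le\sigma,\qquad u(V)\ge-\sigma^3/2,\qquad|\nabla u(V)|\le2\sigma^2 .$$

Define $B$ by $du(V)H=\operatorname{Re}\operatorname{tr}H(B-I)$, so that $|B-I|\le2\sigma^2$. Then (6.1) gives (6.4), and (6.6) holds for small $\sigma$.

By Lemma 6.1, $V\mapsto(B-I)V$ is Lipschitz on $\mathcal C$ with constant $C\sigma$, where $C=C(N,M)$. The map $V\mapsto BV$ thus multiplies distances by at least $1-C\sigma$. By (6.2), its image has volume at least $(1-C\sigma)^{2q}\operatorname{vol}\mathcal Y$. The image lies in the ball of radius $(M+\sigma)(1+2\sigma^2)$, so for small $\sigma$ it omits at most volume $\delta$ of $\mathcal Y$. The argument for $VB$ is identical. $\square$

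A pair $(W,A)$ will be called an *$(R,M)$-peak* of an entire function $F$ if $F(W)\ne0$, $|W|\le M$, $|WA|\le M$ and

$$|F(W+H)|\le M|F(W)|\exp\{R\operatorname{Re}\operatorname{tr}HA+MR|H|^2\}\quad\text{for all }H\in\mathbb M. \tag{6.7}$$

Its *frequency* is $WA$. The following lemma is the key to Theorems 3.1, 3.4 and 3.6.

**LEMMA 6.3.** *Given $M\ge1$ and $\delta>0$, there is $r>0$ with the following property. For every $R>0$ and every $(r,R)$-admissible $\mu$, there is a set $\mathcal Z\subset\mathbb M$ of volume at most $\delta$ such that*

$$\max_{|W'|\le2M}|T_\mu F(W')|\ge\tfrac12e^{-R}|F(W)|$$

*whenever $(W,A)$ is an $(R,M)$-peak of an entire function $F$ and $WA\notin\mathcal Z$.*

**PROOF.** Choose $\gamma$ so small that $\theta=4e(M^3\gamma)^{1/2}<1$ and $M\{(1-\theta)^{-q}-1\}\le1/2$. Apply Lemma 6.2, and let $\mathcal Z$ be the part of $\{|Z|\le M\}$ not covered by the products $BV$. Then $WA=BV$ for one of the pairs $(V,B)$.

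Put $W'=B^{-1}W$, so that $|W'|\le2M$ and $W'A=V$. Let

$$h(z)=F(W+zW')\,e^{-R\operatorname{tr}zV}/F(W).$$

Then $h(0)=1$, and $|h(z)|\le M\exp(4M^3R|z|^2)$ by (6.7). Since $yW'=W+(y-B)W'$,

$$T_\mu F(W')=F(W)\,e^{-R\operatorname{tr}BV}L_\mu(RV)\,\langle h\rangle .$$

When (6.3) and (6.5) are multiplied, the powers of $R$ cancel and leave $|h_\alpha\langle z^\alpha\rangle|\le M\theta^{|\alpha|}$. Hence $|\langle h\rangle-1|\le M\sum_{\alpha\ne0}\theta^{|\alpha|}\le1/2$, and (6.6) completes the proof. $\square$

**PROOF OF THEOREM 3.6.** First let $\nu,\mu$ be nonzero measures of total variation 1, carried by the real matrices with $|y-I|\le r$. Let $\delta$ be one third of the volume of the unit ball of $\mathbb M$. For small $r$ and large $R$, Lemma 6.2 with $M=\gamma=1$ provides $(R,2)$-peaks of $F=L_\nu(R\,\cdot)$ whose frequencies fill a set of volume at least $2\delta$. Lemma 6.3 gives $T_\mu F\ne0$, so $\nu*\mu\ne0$ by (2.3). The radius $r$ depends only on $N$.

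By Ado's theorem, a neighborhood of the identity in any Lie group admits an injective smooth local homomorphism into some $GL(N,\mathbf R)$. This proves the theorem for measures. For distributions, replace $\nu,\mu$ by $\phi*\nu$ and $\mu*\phi$, where $\phi$ is a smooth approximate identity. When $\phi$ is sufficiently concentrated, these are nonzero measures supported in $U$. $\square$

**PROOF OF THEOREM 3.4.** Suppose that $\mu$ is a measure on $SO(N)$ with $\tau_m(\mu)<1-\delta$, and put $R=(k+2)m$. We show that, if $m$ is large, the entire solutions of $T_\mu F=0$ have $(R,M)$-peaks whose frequencies fill a set of volume greater than $\delta'$, where $M$ and $\delta'>0$ depend only on $N$ and $\delta$. For nonzero $\mu$ with sufficiently small support, normalized so that $\|\mu\|=1$, Lemma 6.3 rules this out for all large $m$.

On $SO(N)$, the function $x\mapsto\operatorname{tr}\{SU_j(x^{-1})\}$ is annihilated by $T_\mu$ when $\hat\mu(j)S=0$. By (2.1), this gives at least a constant times $\delta m^D$ independent solutions with $j\in J_m$. They are restrictions of polynomials of degree at most $km$. Restriction commutes with left translation by $SO(N)$, so by complete reducibility it has an equivariant right inverse on its image. The solutions therefore extend to polynomials $F_i$ of degree at most $km$ with $T_\mu F_i=0$ on $\mathbb M$.

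Let $\mathcal N$ be the space of sums $\sum_ip_i(W^tW)F_i(W)$, where the $p_i$ are polynomials of degree at most $m$ on the symmetric matrices. These sums have degree at most $R$ and are annihilated by $T_\mu$. A sum vanishes only if all the $p_i$ do. Indeed, for real symmetric $S$ near $I$ the functions $x\mapsto F_i(xS)$ on $SO(N)$ remain independent, which forces $p_i(S^2)=0$. Since $D+N(N+1)/2=q$, we obtain $\dim\mathcal N\ge c_0(R/\pi)^q$ with $c_0=c_0(N,\delta)>0$.

Give polynomials the $L^2$ norm of the Gaussian density $(R/\pi)^qe^{-R|W-I|^2}$, and put

$$\kappa(W)=e^{-R|W-I|^2}\max\{|F(W)|^2:F\in\mathcal N,\ \|F\|=1\}.$$

The maximum is the sum of the squared moduli of an orthonormal basis, so $\int\kappa\,d\!\operatorname{vol}=(\pi/R)^q\dim\mathcal N\ge c_0$. Comparing with the space of all polynomials of degree at most $R$, and writing $t=R|W-I|^2$, we get

$$\kappa(W)\le e^{-t}\sum_{l\le R}t^l/l!\le\min(1,2^Re^{-t/2}).$$

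The integral over $|W-I|>2$ therefore tends to zero as $m\to\infty$. For large $m$ and some $c=c(N,\delta)>0$, the set $\mathcal S=\{|W-I|\le2,\ \kappa(W)\ge c\}$ has volume at least $c$.

For $W\in\mathcal S$, the maximizing $F$ satisfies

$$|F(W+H)|\le e^{R|W+H-I|^2/2}\le c^{-1/2}|F(W)|\exp\{R\operatorname{Re}\operatorname{tr}H(W-I)^*+R|H|^2/2\}.$$

With $M=\max(c^{-1/2},4+2\sqrt N)$, this is a peak of frequency $\Phi(W)=W(W-I)^*$.

The real polynomial map $\Phi$ has invertible derivative at $I$, so its critical set is null. Choose a compact subset of $\{|W-I|\le2\}$ which avoids the critical set and omits volume less than $c/2$. Cover it by finitely many balls on each of which $\Phi$ is injective with Jacobian bounded away from zero. These choices do not involve $\mathcal S$, and one of the balls contains a part of $\mathcal S$ of volume bounded below. Hence $\operatorname{vol}\Phi(\mathcal S)>\delta'(N,\delta)>0$. $\square$

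**PROOF OF COROLLARY 3.5.** Suppose that $P,P'\in\mathcal P_r$ are distinct and $P*Q=P'*Q$, and put $\nu=P-P'$. By (2.2), $\operatorname{rank}\hat Q(j)+\operatorname{rank}\hat\nu(j)\le d_j$. Theorem 3.4 gives $\tau_m(Q)\le\delta$ for large $m$, a contradiction. The continuous map $P\mapsto P*Q$ is thus injective on the compact set $\mathcal P_r$, and has a continuous inverse on its image. Finally,

$$\mathcal W(P^n*Q,P*Q)\le2\,\mathcal W(\mathbb P_n,P*Q), \tag{6.8}$$

and the right side tends to zero almost surely. $\square$

### 6.3. *Measures on a large ball.*

When $\nu$ is carried by $K_a$, its peaks can no longer be treated by perturbation. We tilt instead by $-\operatorname{tr}x$, which is strictly convex along geodesics in $K_a$ when $a<\pi/2$. The first step is to find a scale at which the tilted measure is not dominated by high frequencies.

**LEMMA 6.4.** *Let $0<\sigma<1$. Let $\nu$ be a measure on $K_{\pi/2}$ with $\|\nu\|\le1$ and $[\nu]_{R_0}\ge e^{-R_0}$. There are $R\in[R_0,C(N,\sigma)R_0]$ and $\eta_0$ with $|\eta_0|\le\sigma^3$ such that*

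$$u(\xi,\eta)=R^{-1}\log|L_\nu(R(-I+\xi+i\eta))|$$

*and $h=u(0,\eta_0)$ satisfy $h\ge-2N-4$ and*

$$u(\xi,\eta)\le h+\sigma^3+(4N+4)|\xi|+\sigma|\eta|^2/4\quad\text{for all }\xi,\eta. \tag{6.9}$$

**PROOF.** Let $\Lambda=2+2\{(2N+4)/\sigma\}^{1/2}$ and

$$\ell(t)=t^{-1}\log\max_{|\eta|\le\Lambda t}|L_\nu(-tI+i\eta)|.$$

Since $0\le\operatorname{tr}x\le N$ on $K_{\pi/2}$, we have $\ell\le0$. Choose $|\eta|\le R_0$ attaining $[\nu]_{R_0}$, and apply (A.1) of the Appendix to

$$w(z)=R_0^{-1}\log|L_\nu(R_0(z-1)I+i\eta)|.$$

Here $w\le N$ on the half-disc, $w\le\ell(R_0)$ on its diameter and $w(1)\ge-1$. It follows that $\ell(R_0)\ge-2N-3$.

Suppose that $\ell(t)\ge-2N-3$, and let $\eta$ attain $\ell(t)$. The function $z\mapsto t^{-1}\log|L_\nu(-tzI+i\eta)|$ is subharmonic and is nonpositive for $\operatorname{Re}z\ge0$. By Lemma A.1 there is $t'\in[\Lambda\sigma^{-3}t,C't]$, with $C'=C'(N,\sigma)$, such that

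$$h:=(t')^{-1}\log|L_\nu(-t'I+i\eta)|\ge\ell(t)-\sigma^3/2 .$$

If $\ell(t')\le h+\sigma^3$, stop and put $R=t'$, $\eta_0=\eta/t'$. Otherwise $\ell(t')>\ell(t)+\sigma^3/2$, and we repeat the step with $t'$ in place of $t$. Starting from $t=R_0$, the process stops after a number of steps bounded in terms of $N$ and $\sigma$, because $\ell\le0$.

We now have $|\eta_0|\le\sigma^3$, $-2N-4\le h\le0$, and $u(0,\eta)\le h+\sigma^3$ for $|\eta|\le\Lambda$. Everywhere, $u(\xi,\eta)\le\sqrt N|\xi|$. The latter bound gives (6.9) if $|\xi|>1$ or $|\eta|>\Lambda-2$. In the remaining case, for $\xi\ne0$, apply (A.1) to $z\mapsto u((\operatorname{Re}z)\,\xi/|\xi|,\ \eta+(\operatorname{Im}z)\,\xi/|\xi|)$ at the point $|\xi|$. $\square$

**LEMMA 6.5.** *Let $a<\pi/2$. There are $M,\delta,C>0$, depending only on $N$ and $a$, with the following property. Let $\nu$ be a measure on $K_a$ with $\|\nu\|\le1$ and $[\nu]_{R_0}\ge e^{-R_0}$, where $R_0\ge C$. Then, for some $R\in[R_0,CR_0]$, the function $F=L_\nu(R\,\cdot)$ has $(R,M)$-peaks with $|F(W)|\ge e^{-CR}$ whose frequencies fill a set of volume greater than $\delta$.*

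**PROOF.** Constants implied by $O(\cdot)$ in this proof depend only on $N$. Take $\sigma$ small in terms of $N$ and $\cos a$, assume that $R_0\ge\sigma^{-8}$, and use the notation of Lemma 6.4. Write $W=-I+\xi+i\eta$, and let a dot denote the Euclidean inner product of real matrices.

*Step 1: contact points.* Apply Lemma 6.1 with $\Gamma=\sigma^{-3}|\xi|^2+\sigma|\eta|^2$ and vertices $-I+\xi'+i\eta'$ in the ball of radius $\sigma^3$ about $-I$. The volume of $\mathcal C$ is bounded below in terms of $N$ and $\sigma$.

Evaluation at $(0,\eta_0)$ shows that each maximum is at least $h-5\sigma^3$. In particular, $u\ge-2N-9$ on $\mathcal C$. By (6.9), a contact point satisfies

$$\sigma^{-3}|\xi-\xi'|^2+\sigma|\eta-\eta'|^2\le6\sigma^3+(4N+4)|\xi|+\sigma|\eta|^2/4 .$$

This implies $\sigma^{-3}|\xi|^2+\sigma|\eta|^2=O(\sigma^3)$.

Define $A$ by $du(W)H=\operatorname{Re}\operatorname{tr}HA$, that is, $A^t=\nabla_\xi u-i\nabla_\eta u$. Since $\nabla_\eta u=2\sigma(\eta-\eta')$,

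$$W=-I+O(\sigma),\qquad\operatorname{Im}A=O(\sigma^2). \tag{6.10}$$

By (6.1), inequality (6.4) holds for $\nu$ at $(W,A)$ with $\gamma=\sigma^{-3}$. Because $xx^t=I$ on the support and the first moments vanish, $\langle zz^t\rangle=I-AA^t$. Thus (6.5) gives

$$AA^t=I+O(\sigma^{-3}/R)=I+O(\sigma R^{-1/2}). \tag{6.11}$$

Taking traces and using (6.10), we find that $A=O(1)$. Then $A^{-1}=A^t(AA^t)^{-1}=O(1)$ as well.

*Step 2: a convex function.* For real matrices $\xi,\zeta$, put

$$\Psi(\xi,\zeta)=\sup_\eta\{u(\xi,\eta)+\sigma|\xi|^2-\sigma|\eta|^2+\zeta\cdot\eta\}.$$

This is locally bounded above, since $u\le\sqrt N|\xi|$. It is not $-\infty$, since a nonzero entire function cannot vanish for all $\eta$ at a fixed $\xi$.

We claim that $\Psi$ is convex. Fix a direction $(\dot\xi,\dot\zeta)$, and evaluate the expression in braces at $\xi+t\dot\xi$, $\eta+s\dot\xi$ and $\zeta+t\dot\zeta$. The result is subharmonic in $t+is$, because $u$ is plurisubharmonic and the other terms are combinations of $1$, $t$, $s$, $ts$ and $t^2-s^2$. It is bounded above by $\Psi(\xi+t\dot\xi,\zeta+t\dot\zeta)$. The three lines theorem, followed by a supremum over $\eta$, proves the claim.

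Consider a contact point $(\xi,\eta)$ with vertex $(\xi',\eta')$, and put

$$\zeta=2\sigma\eta'=2\sigma\eta-\nabla_\eta u .$$

The supremum defining $\Psi(\xi,\zeta)$ is attained at $\eta$, so $\eta$ is a subgradient of $\Psi(\xi,\cdot)$ at $\zeta$. By the Hahn–Banach theorem it extends to a subgradient of $\Psi$ at $(\xi,\zeta)$. The contact property also shows that $\Psi(\cdot,\zeta)$ is touched from above at $\xi$ by a constant plus $\sigma^{-3}|\cdot-\xi'|^2+\sigma|\cdot|^2$. This determines the first component of the subgradient, and so

$$(\nabla_\xi u+2\sigma\xi,\ \eta)\in\partial\Psi(\xi,\ 2\sigma\eta-\nabla_\eta u). \tag{6.12}$$

We draw two consequences. Let $\Delta$ denote the difference of values at two contact points. Monotonicity of the subdifferential gives

$$\operatorname{Re}\operatorname{tr}(\Delta W\,\overline{\Delta A})=\Delta\xi\cdot\Delta(\nabla_\xi u)-\Delta\eta\cdot\Delta(\nabla_\eta u)\ge-2\sigma|\Delta W|^2 . \tag{6.13}$$

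Next let $v$ be a real unit vector and $t>0$. As $v^txv\ge\cos a$ on $K_a$,

$$\Psi(\xi-tvv^t,\zeta)\le\sigma|\xi-tvv^t|^2-t\cos a+O(1).$$

On the other hand, $\Psi(\xi,\zeta)\ge\sigma|\xi|^2-O(1)$. The subgradient inequality for (6.12) now gives $t\,v^t(\operatorname{Re}A)v\ge t\cos a-\sigma t^2-O(1)$. Take $t=\sigma^{-1/2}$ and use (6.10). For small $\sigma$ we obtain, in the ordering of Hermitian matrices,

$$A+A^*\ge(\cos a)I. \tag{6.14}$$

*Step 3: separation of frequencies.* We claim that two contact points with $d=|W_1-W_2|\ge R^{-1/2}$ satisfy

$$|W_1A_1-W_2A_2|>\sigma d . \tag{6.15}$$

Suppose not. Put $\Delta W=W_1-W_2$ and $S=(A_1-A_2)A_1^{-1}$. Then

$$\Delta W+W_2S=(W_1A_1-W_2A_2)A_1^{-1}=O(\sigma d).$$

By (6.10), $S=\Delta W+O(\sigma d)$ and $d=O(\sigma)$. Since $A_2=(I-S)A_1$, (6.11) gives $(I-S)(I-S)^t=I+O(\sigma d)$. Hence $S+S^t=O(\sigma d)$, and $\bar S=-(\Delta W)^*+O(\sigma d)$. Using $\overline{\Delta A}=\bar S\bar A_1$ and the complex conjugate of (6.14), we get

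$$\operatorname{Re}\operatorname{tr}(\Delta W\,\overline{\Delta A})=-\operatorname{Re}\operatorname{tr}\{\Delta W(\Delta W)^*\bar A_1\}+O(\sigma d^2)\le-\tfrac12d^2\cos a+O(\sigma d^2).$$

For small $\sigma$ this contradicts (6.13).

*Step 4: volume.* Choose a maximal $R^{-1/2}$-separated subset of $\mathcal C$. Balls of radius $R^{-1/2}$ about its points cover $\mathcal C$. By (6.15), balls of radius $\sigma R^{-1/2}/2$ about the corresponding matrices $WA$ are disjoint. Their union has volume at least $(\sigma/2)^{2q}\operatorname{vol}\mathcal C$, which exceeds some $\delta(N,a)>0$.

Each point of the union has the form $WA'$ with $W\in\mathcal C$ and $|A'-A|\le R^{-1/2}$. Since $R|\operatorname{tr}H(A'-A)|\le1+R|H|^2$, (6.1) shows that $(W,A')$ is an $(R,M)$-peak with $M=\sigma^{-3}+1$. $\square$

**PROOF OF THEOREM 3.1.** (i) First let $a<\pi/2$. Take $M,\delta$ from Lemma 6.5 and $r\le1$ from Lemma 6.3, and put $b=r/\sqrt N$. Let $\nu$ and $\mu$ be measures of total variation at most 1 on $K_a$ and $K_b$, respectively. If $[\mu]_{R_0}\ge e^{-bR_0}$, then $\mu$ is $(r,R)$-admissible for every $R\ge R_0$, and one of the peaks in Lemma 6.5 has its frequency outside $\mathcal Z$. So by (2.3) there is $C=C(N,a)$ such that, for $R_0\ge C$,

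$$\min\{[\nu]_{R_0},[\mu]_{R_0}\}\ge e^{-bR_0}\quad\Longrightarrow\quad\max_{|W|\le CR_0}|L_{\nu*\mu}(W)|\ge e^{-CR_0}. \tag{6.16}$$

Transposition preserves the balls and $[\cdot]_R$ and reverses convolution. Hence (6.16) also holds with the supports interchanged, and the following argument covers both assertions of (i).

Let $\nu=(P-P')/2$, $\mu=Q$ and $\omega=\mathcal W(P*Q,P'*Q)$. Then $[\mu]_R=1$ and $|L_{\nu*\mu}(W)|\le|W|e^{\sqrt N|W|}\omega$. By (6.16) there is $C_1=C_1(N,a)$ such that

$$R\ge C_1\ \text{ and }\ \omega\le e^{-C_1R}\quad\Longrightarrow\quad[\nu]_R<e^{-bR}.$$

If $\omega=0$, letting $R\to\infty$ gives $\nu=0$. Otherwise put $R=C_1^{-1}\log(1/\omega)$ and $\beta=b/(2C_1)$, so that $\omega^\beta=e^{-bR/2}$. We may assume that $R\ge C_1$, since (3.1) is trivial, with a larger $C$, when $\omega$ is bounded below.

For $|\xi|=1$ and $|\eta|\le R/2$, apply (A.1) to $z\mapsto R^{-1}\log|L_\nu(i\eta+zR\xi/4)|$. This function is at most $-b$ on the diameter and at most $\sqrt N/2$ on the half-disc. It follows that $|L_\nu(W)|\le\omega^\beta$ for all complex $W$ with $|W|\le cR$, where $c=c(N,a)>0$. Cauchy's inequality on the polydisc of radius $cR/N$ gives

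$$\Big|\int x^\alpha d\nu\Big|\le\alpha!\,(cR/N)^{-|\alpha|}\omega^\beta\le\omega^\beta\qquad\text{for }|\alpha|\le cR/N .$$

All moments are at most 1 in modulus, so $|\int x^\alpha d\nu|\le e^{C_2|\alpha|}\omega^\beta$ for every $\alpha$, with $C_2=bN/(2c)$. Consequently,

$$\Big\|\int x^{\otimes l}d\nu\Big\|_{\rm op}\le N^le^{C_2l}\omega^\beta . \tag{6.17}$$

Every $U_j$ with $j\in J_m$ occurs in such a power with $l\le km$, and (3.1) follows.

It remains to treat $N=3$ and $\pi/2\le a<\pi$. A rotation $x$ of angle $\theta<\pi$ is represented by a unique unit quaternion with positive real part. Left multiplication by this quaternion is an element $\iota(x)\in SO(4)$ of angle $\theta/2$. If $a+b<\pi$, then $\iota$ is Lipschitz on $K_{a+b}$, and $\iota(xy)=\iota(x)\iota(y)$ when one factor is in $K_a$ and the other in $K_b$. For small $b$, apply (6.17) in $SO(4)$ to the images of $P$, $P'$ and $Q$. The representation $U_j$, lifted to the unit quaternions, occurs in the $2j$th tensor power, so (3.1) follows again.

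(ii) The ball $K_{a_N}$ contains a coset $\{x_0g_t:t\in\mathbf R/2\pi\mathbf Z\}$ of a circle subgroup, where $g_t$ has angle $|t|$ for $|t|\le\pi$. For $N=3$ this is clear. For $N\ge4$, let $x_0$ and $g_t$ be left multiplication by the quaternions $\mathbf j$ and $e^{\mathbf it}$ on $\mathbf R^4$, extended by the identity. Each $\mathbf je^{\mathbf it}$ is purely imaginary, so $x_0g_t$ has angle $\pi/2$.

Let $P$ and $P'$ be the laws of $x_0g_t$ when $t$ has density $1/2\pi$ and $(1+\cos pt)/2\pi$, respectively, with $p$ a positive integer. Let $Q_0$ be the law of $g_t$ for $t$ uniform on $[-\pi/p,\pi/p]$. Then $P*Q_0=P'*Q_0$. Take $p>2\pi/b$ and $Q=Q_0*Q_1$, where $Q_1\in\mathcal P_{b/2}$ has a smooth density. $\square$

### 6.4. *Risk bounds.*

**PROOF OF THEOREM 3.2.** On a compact metric space with covering numbers $O(t^{-D})$ at radius $t$, where $D>2$, the expected Wasserstein distance between a law and its empirical version is $O(n^{-1/D})$, uniformly in the law [Dudley (1969)]. We may assume that $\beta\le1/2$. Then (3.1), (6.8) and Jensen's inequality give

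$$E\max_{j\in J_m}\|\hat P^n(j)-\hat P(j)\|_{\rm op}^2\ll e^{2Cm}n^{-2\beta/D}.$$

The first assertion follows with $c=\beta/(2CD)$ and $\beta'=\beta/D$.

Let $f_m$ be the Fourier series of $P$ truncated to $J_m$. By (2.1) and the Plancherel formula, $E\|f^n-f_m\|_2^2\ll m^Dn^{-\beta'}$. For $f\in\mathcal F(a,s,L)$ we also have $\|f-f_m\|_2^2\le Lm^{-2s}$, which gives the last assertion.

Let $\psi$ be a 1-Lipschitz function on $SO(N)$ with $\psi(I)=0$, and extend it to a 1-Lipschitz function on $[-1,1]^q$. By Jackson's theorem it is uniformly within $O(1/m)$ of a polynomial of degree $m$. The restriction of this polynomial to $SO(N)$ is bounded and involves only signatures in $J_m$. Hence $\mathcal W(P^n,P)\ll m^{-1}+\|f^n-f_m\|_2$, which gives the second assertion. $\square$

**PROOF OF THEOREM 3.3.** Let $g_t$ be the rotation through $t$ in the first coordinate plane. Near $I$, take coordinates $x=x(z)g_t$, with $z$ in a ball of $\mathbf R^{D-1}$ and $|t|<5t_0$. By right invariance, Haar measure has the form $v(z)\,dz\,dt$. Fix a smooth density $f_0$ supported in $K_a$ and positive at $I$. Shrink the chart so that $f_0$ is bounded below on it, and fix a nonzero smooth real function $\phi(z)$ with compact support.

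Let $\psi_0$ be smooth and even, equal to 1 on $[-2t_0,2t_0]$ and supported in $[-3t_0,3t_0]$. Put $l=\lceil2\log n\rceil$, and let $\psi$ be the convolution of $\psi_0$ with $l$ uniform densities on $[-t_0/l,t_0/l]$. Then $\psi=1$ on $[-t_0,t_0]$, each derivative of fixed order is bounded uniformly in $l$, and

$$\|\psi^{(l)}\|_1\le(l/t_0)^l\|\psi_0\|_1 .$$

Put $p=Cl$, with $C$ a large constant, and let $h(x)=\phi(z)\psi(t)\sin pt$. This function has integral zero. Its Sobolev norm of order $s$ is $O(p^s)$, and $\|h\|_2$ is bounded away from zero.

Let $Q_n$ be the law of $g_t$ when $t$ is a sum of $l$ independent steps, each equal to $\pm\pi/(2p)$ with equal probability. For large $C$ we have $Q_n\in\mathcal P_b$. One step transforms $\psi(t)e^{ipt}$ into

$$\tfrac i2\{\psi(t+\pi/2p)-\psi(t-\pi/2p)\}e^{ipt}.$$

After $l$ steps, therefore,

$$\|h*Q_n\|_1\ll(\pi/2p)^l\|\psi^{(l)}\|_1\ll\{\pi/(2Ct_0)\}^l\le n^{-2},$$

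provided $C\ge e\pi/(2t_0)$.

For small fixed $c_1>0$ and any $0<\theta\le c_1$, the functions $f_0\pm\theta h$ are densities on $K_a$. The total variation distance between the corresponding laws of $(Y_1,\dots,Y_n)$ is $O(1/n)$. With $\theta=c_1p^{-s}$, both densities belong to $\mathcal F(a,s,L)$ for large $L$, and their $L^2$ distance is at least a constant times $p^{-s}$. With $\theta=c_1$, testing against $h/p$, which has bounded Lipschitz constant, shows that their Wasserstein distance is at least a constant times $1/p$. Since $p\asymp\log n$, Le Cam's two-point bound gives both assertions. $\square$

## APPENDIX

**Subharmonic functions.** Let $w$ be subharmonic near the half-disc $\{|z|\le2,\ \operatorname{Re}z\ge0\}$. Suppose that $w\le c_2$ on the half-disc and $w\le c_1\le c_2$ on its diameter. The harmonic measure of the semicircle at $t\in[0,1]$ is $(4/\pi)\arctan(t/2)\le2t/\pi$. The maximum principle gives

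$$w(t)\le c_1+\frac2\pi(c_2-c_1)\,t,\qquad0\le t\le1. \tag{A.1}$$

**LEMMA A.1.** *Given $C_0>0$, $L\ge2$ and $0<\gamma<1$, there is $L'>L$ with the following property. If $w$ is subharmonic on $\mathbf C$, $w\le0$ for $\operatorname{Re}z\ge0$ and $w(1)\ge-C_0$, then $w(t)/t\ge w(1)-\gamma$ for some $t\in[L,L']$.*

**PROOF.** Let $w_1(z)=w(z)-\{w(1)-\gamma\}\operatorname{Re}z$. Then $w_1(1)=\gamma$, $w_1\le0$ on the imaginary axis, and $w_1(z)\le(C_0+1)|z|$ in the right half-plane. Suppose that $w_1<0$ on $[L,L']$, where $L'\ge2L$.

Let $\Omega$ be the open right half-disc of radius $L'$ with $[L,L']$ removed. On $\Omega$, the function $g(z)=z(L^2-z^2)^{1/2}$ has positive real part, because the arguments of its two factors lie in $(-\pi/2,\pi/2)$ and do not have the same strict sign. Hence the harmonic function $\operatorname{Re}g^{2/3}$ is at least $|g|^{2/3}/2$. Its boundary values are nonnegative, and they are at least $(L')^{4/3}/4$ on $|z|=L'$. By the maximum principle,

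$$w_1\le4(C_0+1)(L')^{-1/3}\operatorname{Re}g^{2/3}\quad\text{on }\Omega .$$

At $z=1$ this gives $\gamma\le4(C_0+1)(L^2/L')^{1/3}$, which is false for large $L'$. $\square$
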